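# The maximal compositional sets of multiset operators in Relational Algebra and SPARQL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which multiset operators can be added to the relational core of SPARQL without losing compositionality: the ability to compute multiplicities over two sources that share only fixed constants by exchanging short summaries. An operator may be any function of the multiplicities in a group of tuples. Every set of such operators is of one of two kinds. Either every query is a rational linear combination of counts of first-order formulas with modular quantifiers, and $O(\log n)$ bits suffice on sources of size $n$. Or, for every $\varepsilon>0$, some query needs more than $n^{1-\varepsilon}$ bits for infinitely many $n$, even with randomization. We describe the maximal sets of the first kind explicitly. They form a sequence $\mathcal T_1,\mathcal T_2,\dots,\mathcal T_\infty$, and none contains max-union, min-intersection or arithmetic difference. For operators that may also inspect tuples, an algebraic form of compositionality forces the same collapse to counts on databases of bounded tree-depth.

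## 1 Introduction

A multiset records how many copies of each element it holds, and a multiset operator says how these numbers combine. One set operator can have many multiset versions. A union, for instance, may add two multiplicities or take their maximum.

Angles, Gutierrez and Hernández [2] identify the choices made by the core of SPARQL: arithmetic union, multiplicative join, additive projection and filter difference. They observe that this collection looks more coherent than that of SQL. Their main motivating question, which they leave open, is whether SPARQL has an optimal set of multiset operators, and which set it is.

The question needs a criterion. Suppose that two sources hold disjoint data, each organized in groups, and let $|x|$ be the size of group $x$. Let $x$ range over the groups of the first source and $y$ over those of the second.

- To compute $\sum_{x,y}|x|\cdot|y|$, the first source sends one number.
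- To compute $\sum_{x,y}\min(|x|,|y|)$ from a single message, it must reveal how many groups it has of each size.

We call a set of operators *compositional* if all its queries behave like the first example, and we take the optimal sets to be the maximal compositional ones. We show that logical, algebraic and communication versions of this criterion coincide, and we find all optimal sets. Table 1 places some operators in the classification.

**Table 1.** Operators and the optimal sets containing them. Here $x,y$ are input multiplicities, and $[\psi]$ is $1$ if $\psi$ holds and $0$ otherwise.

| Operator | Output multiplicity | In $\mathcal T_t$ for |
|---|---|---|
| Arithmetic union, join, filter difference | $x+y,\quad xy,\quad x[y=0]$ | all $t$ |
| Duplicate elimination, parity | $[x\ge1],\quad x\bmod 2$ | all $t$ |
| At least $c$ copies | $[x\ge c]$ | $t\ge c$ |
| Shifted squared distance | $(x-y)^2+s$ if $(x,y)\neq0$ | $t\le s$ |
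| Removing one copy, halving | $\max(0,x-1),\quad\lfloor x/2\rfloor$ | $t=\infty$ |
| Max-union, min-intersection | $\max(x,y),\quad\min(x,y)$ | no $t$ |
| Arithmetic difference | $\max(0,x-y)$ | no $t$ |

**Related Work.** First, the relative expressiveness of the standard multiset operators was studied by Albert [1], Libkin and Wong [17], and Console, Guagliardo and Libkin [6]. These works compare fixed finite lists of operators.

Second, ultimately periodic behavior marks the boundary in two earlier classifications. Heimberg, Kuske and Schweikardt [13] characterize the unary counting quantifiers that admit Hanf normal forms. Dörfler and Ikenmeyer [8] determine the numerical functions under which $\mathbb N$-weighted automata are closed, obtaining sums of products of ultimately quasi-polynomial functions. Neither treats operators on groups of unbounded size. Grohe and Schweikardt [12] show that first-order logic with comparisons between counts is intractable on trees.

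Finally, definability in first-order logic with modular counting implies finite Hankel rank for product-like operations; see Kotek and Makowsky [15]. Labai and Makowsky [16] ask about the converse for Boolean properties. Our results are converses of this kind for numerical queries. We use the quotient algebra of a Hankel matrix, as in [4, 11], and the prefix-closed bases of weighted automata [4]. Our rank gap is a relative of Karp's gap for the number of states needed to approximate a nonregular language [14].

**Objectives and Contributions.** Our objective is to classify all sets of operators that depend only on the multiplicities within a group. No computability, monotonicity or growth assumption is made.

**(1)** We prove a dichotomy (Theorem 1). Either all queries are linear combinations of definable counts and need $O(\log n)$ bits, or some queries need $n^{1-\varepsilon}$ bits for infinitely many $n$.

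**(2)** We describe the maximal compositional sets (Theorem 2). There is one for each $t\in\{1,2,\dots,\infty\}$, and there is no greatest one. If all tests "at least $c$ copies" are required, the optimum is unique.

**(3)** We show that the same boundary governs evaluation on forests (Theorem 3). Compositional sets have linear-time evaluation. Every other set admits a reduction from clique counting, which in general uses advice and works for infinitely many sizes.

**(4)** For arbitrary isomorphism-invariant operators, we prove the collapse to counts on bounded tree-depth, assuming finite rank under all quantifier-free interpretations (Theorem 4). This collapse fails on disjoint unions of cycles.

Sections 2 and 3 give the definitions. Section 4 proves (1) and (2), Section 5 proves (3), and Section 6 proves (4). Section 7 concludes.

## 2 Preliminaries

### 2.1 Multisets and histograms

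Let $\mathbb N=\{0,1,\dots\}$. A *histogram* of arity $k$ is a finite multiset $h$ of nonzero vectors of $\mathbb N^k$, and $h(v)$ is the number of copies of $v$. Histograms form a commutative monoid $H_k$ under addition. We write $\langle v\rangle$ for the histogram with one copy of $v$, with $\langle0\rangle=0$. The unit vectors are $\mathbf e_1,\dots,\mathbf e_k$. For a function $f$ on vectors, put
$$S_f(h)=\sum_v h(v)f(v).$$

A *quasi-polynomial* is a function on $\mathbb N$ that is a polynomial on each residue class modulo some $p$.

A *database* is a finite set of facts, and its size is the number of facts. As in [2], a stored multiset is represented by giving its copies identifiers, which a query can project away.

### 2.2 Counting terms

Fix a finite set $C$ of constants containing those of the query under consideration. We view a database as a structure whose universe consists of its values and $C$. The logic FO+MOD extends first-order logic with the quantifiers "the number of $z$ such that … is $j$ modulo $q$". *Definable* means definable in FO+MOD.

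A *counting term* is a rational linear combination of expressions $\#\bar y\,\varphi(\bar x,\bar y)$, with $\varphi$ in FO+MOD. Such an expression counts the tuples $\bar y$ satisfying $\varphi$. If $\bar y$ is empty, it is $[\varphi]$.

**Lemma 1.** *Counting terms are closed under sums, products and summation over a variable. If a counting term $\tau$ is integer-valued, then $\tau\equiv j\pmod q$ is definable. In particular, a counting term with values in $\{0,1\}$ is the indicator of a definable condition.*

*Proof.* A product of two counts is a count of pairs, and summing over a variable adds it to $\bar y$. The residue of $\#\bar y\,\varphi$ is definable by induction on the length of $\bar y$: for each $i<q$, count modulo $q$ the values of $y_1$ whose number of completions is $i$ modulo $q$. Finally, choose $d$ such that $d\tau$ has integer coefficients, and test $d\tau\equiv dj\pmod{dq}$. ∎

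We will sometimes obtain a rational-valued function as a complex linear combination of rational-valued functions. The coefficients can then be made rational by applying a $\mathbb Q$-linear map $\mathbb C\to\mathbb Q$ that fixes $1$. We call this *projecting the coefficients*.

### 2.3 Comparing the cost of queries

A *split* is a pair $(D_1,D_2)$ of databases whose common values lie in $C$. A numerical function $Q$ of databases is *decomposable* if there are finitely many functions $a_i,b_i$ such that, on all splits,
$$Q(D_1\cup D_2)=\sum_i a_i(D_1)\,b_i(D_2).$$

In the associated communication problem, Alice holds $D_1$, Bob holds $D_2$, and Bob must output $Q(D_1\cup D_2)$. The cost at $n$ is the worst-case number of bits exchanged when both databases have size at most $n$. A randomized protocol may use public coins and many rounds, and may err with probability $1/3$. Our results hold for every choice of $C$.

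**Lemma 2.** *A counting term without free variables is decomposable. It can be evaluated with one deterministic message of $O(\log n)$ bits.*

*Proof.* This is the usual Feferman–Vaught argument. Claim A in the Appendix gives a decomposition in which each $a_i(D_1)$ is a natural number of polynomial magnitude. Alice sends these numbers. ∎

## 3 Multiset Relational Algebra with additional operators

### 3.1 Syntax and semantics

We write $E(w)$ for the multiplicity of tuple $w$ in the answer to expression $E$. The algebra MRA of [2] has relation names, renaming and five further operators:

- Selection keeps the tuples satisfying a Boolean combination of equalities among attributes and constants.
- Projection $\pi$ adds the multiplicities of tuples that it identifies.
- Natural join $\bowtie$ multiplies multiplicities.
- Union $\cup$ adds multiplicities.
- Filter difference $E_1\setminus E_2$ gives $w$ multiplicity $E_1(w)[E_2(w)=0]$.

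**Definition 1 (Multiset operator).** A $k$-ary *operator* is any function $F:H_k\to\mathbb N$ with $F(0)=0$. Let $E_1,\dots,E_k$ have attribute set $Y$, and let $X\subseteq Y$. The expression $F_X(E_1,\dots,E_k)$ has attributes $X$ and gives a tuple $u$ multiplicity $F(h_u)$, where
$$h_u=\sum_{w:\ w[X]=u}\big\langle(E_1(w),\dots,E_k(w))\big\rangle .$$

For a set $\mathcal F$ of operators, $\mathrm{MRA}[\mathcal F]$ is the resulting extension of MRA, with unrestricted nesting. A *counting query* is an expression without attributes, and its value is the multiplicity of the empty tuple. The multiplicity of any fixed answer is a counting query, obtained by selection and projection.

**Example.** A function $f:\mathbb N^k\to\mathbb N$ with $f(0)=0$ gives the *pointwise* operator $S_f$. When $X=Y$, it applies $f$ to the multiplicities of each tuple. All operators in Table 1 are pointwise. Other examples are the largest multiplicity in a group, and the product, median or greatest common divisor of its multiplicities.

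*Note.* Our results transfer to the SPARQL core of [2], with operators treating "unbound" as a value. The translation of patterns into MRA in [2] adds only relations that are first-order definable from the graph and a constant, so Lemma 4 below applies unchanged. Our lower bounds use only unary and binary relations. Their facts can be stored as triples $(a,R,a)$ and $(a,R,b)$, with the predicates in $C$.

### 3.2 Regular operators

Let $t,p\ge1$. Call two natural numbers equivalent if they are equal, or if both are at least $t$ and they are congruent modulo $p$. The classes of the componentwise equivalence on $\mathbb N^k$ are the *$(t,p)$-cells*. A function on $\mathbb N^k$ is *$t$-polynomial* if, for some $p$, it is a polynomial on each $(t,p)$-cell.

A cell is a product of singletons and infinite arithmetic progressions. Hence a polynomial that is bounded on a cell is constant there.

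**Definition 2 (Regular function).** A function $G:H_k\to\mathbb Q$ is *$t$-regular* if it is a rational polynomial in finitely many functions of the forms

- $S_f$, with $f$ rational-valued and $t$-polynomial;
- $[S_f=j]$ and $[S_f\equiv j \pmod q]$, with $f$ $t$-polynomial and $\{0,1\}$-valued.

The terms *$\infty$-polynomial* and *$\infty$-regular* mean $t$-polynomial and $t$-regular for some finite $t$.

The $t$-regular functions form a $\mathbb Q$-algebra that grows with $t$.

**Definition 3 (The sets $\mathcal T_t$).** For $t\in\{1,2,\dots,\infty\}$, the set $\mathcal T_t$ consists of the operators $F$ such that $F$ is $t$-regular and $[F=j]$ is $t$-regular for every natural number $j<t$.

Informally, an operator in $\mathcal T_t$ does not distinguish input multiplicities beyond $t$ except through polynomials and residues. In addition, its output values below $t$ can be recognized in the same way.

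**Lemma 3.**

*(a) If $G:H_k\to\mathbb N$ is $t$-regular and $\kappa$ is a rational quasi-polynomial, then $\kappa\circ G$ is $t$-regular.*

*(b) A pointwise operator $S_f$ belongs to $\mathcal T_t$ if and only if $f$ and $\min(f,s)$ are $t$-polynomial for all finite $s\le t$.*

*Proof.* (a) It suffices to treat $[G\equiv j\pmod q]$. After clearing denominators, some multiple $dG$ is an integer polynomial in tests and in sums $S_f$, where each $f$ has integer coefficients on each cell. Put $q'=dq$. The functions $f_i=[f\equiv i\pmod{q'}]$ are $t$-polynomial, and $S_f\equiv\sum_{i<q'}iS_{f_i}\pmod{q'}$. So the residue of $G$ is determined by finitely many tests. Every function of finitely many tests is a polynomial in them.

(b) For a $t$-regular $G$, the function $v\mapsto G(\langle v\rangle)$ is $t$-polynomial. This gives necessity. Conversely, $\min(S_f,s)$ is determined by counting, up to $s$, the vectors with each value of $\min(f,s)$. ∎

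Table 1 follows from (b). For example, consider a cell on which $x$ and $y$ both range over the same infinite progression. A polynomial equal to $\min(x,y)$ on this cell would equal $x$ on the part $x<y$, and hence identically, which is impossible. The same argument excludes max-union, arithmetic difference and $[x=y]$.

## 4 Equivalence between regularity and compositionality

Section 4.1 translates queries over $\mathcal T_t$ into counting terms. Section 4.2 shows that every set outside the $\mathcal T_t$ yields large nonsingular matrices with short descriptions. Section 4.3 turns these matrices into hard queries.

### 4.1 From regular operators to counting terms

**Lemma 4.** *If $E$ is an expression of $\mathrm{MRA}[\mathcal T_t]$, then $E(\bar x)$ is a counting term, and $E(\bar x)=j$ is definable for every $j<t$.*

*Proof.* We use induction on $E$. Relation names and renaming are immediate. For the five core operators, the first assertion follows from Lemma 1. Filter difference uses the test for $j=0$. For the second assertion, let $s\le t$ be finite. Then $\min(E,s)$ is first-order definable from the values $\min(E_i,s)$ of the arguments. For a projection, this requires counting tuples only up to $s$.

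Let $E=F_X(E_1,\dots,E_k)$, and let $s\le t$ be finite. Membership of $(E_1(w),\dots,E_k(w))$ in an $(s,p)$-cell is definable, by the induction hypothesis and Lemma 1. Hence $f(E_1(w),\dots,E_k(w))$ is a counting term for every rational $s$-polynomial $f$. We may take $f(0)=0$. Summing over the $w$ that extend $u$ shows that $S_f(h_u)$ is a counting term.

If $f$ is $\{0,1\}$-valued, then $S_f(h_u)$ counts a definable set, so both kinds of tests on it are definable. Thus $G(h_u)$ is a counting term for every $t$-regular $G$. Apply this to $F$ and to $[F=j]$, and use Lemma 1. ∎

### 4.2 From small rank to regular operators

#### 4.2.1 Functions of finite rank

Let $M$ be a commutative monoid. The *rank* of $g:M\to\mathbb Q$ is the rank of the matrix $(g(m+m'))_{m,m'\in M}$. Suppose it is finite. Extend $g$ to a linear functional $\lambda$ on the monoid algebra $\mathbb C[M]$, and put
$$\mathcal A=\mathbb C[M]\big/\{a:\lambda(ab)=0\text{ for all }b\}.$$
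This is a finite-dimensional commutative algebra. The natural map $\Phi:M\to\mathcal A$ turns sums into products, and $g=\lambda\circ\Phi$. The form $\lambda(ab)$ is nondegenerate on $\mathcal A$. Therefore every linear functional $\psi$ on $\mathcal A$ satisfies
$$\psi(\Phi(m))=\sum_{j=1}^{J}c_j\,g(n_j+m)\qquad\text{for all }m\in M,\tag{1}$$
for suitable $c_j\in\mathbb C$ and $n_j\in M$.

Call $g$ *tame* if it has finite rank and $\chi(\Phi(m))$ is zero or a root of unity for every $m$ and every algebra homomorphism $\chi:\mathcal A\to\mathbb C$.

**Lemma 5.** *Suppose $g$ has finite rank and is not tame. Then there are $m_0,m_1\in M$ and $J\ge1$ such that $(g(m_0+yz\,m_1))_{0\le y,z<N}$ has rank at least $N/J$ for infinitely many $N$.*

*Proof.* Let $\alpha=\chi(\Phi(m_1))$ be neither zero nor a root of unity. Then $(\alpha^{yz})_{y,z<N}$ is a nonsingular Vandermonde matrix. By (1), it is a linear combination of the $J$ matrices $(g(n_j+yz\,m_1))_{y,z<N}$. One of them has rank at least $N/J$, and the same $j$ serves for infinitely many $N$. ∎

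**Lemma 6.** *Let $g$ be a tame function on the finite multisets over a set $X$. Let $\mathcal V$ be the $\mathbb C$-algebra of functions on $X$ generated by the constants and the functions $x\mapsto g(h+\langle x\rangle)$. Then $g$ is a complex polynomial in finitely many sums $S_f$ with $f\in\mathcal V$, and tests $[S_f=j]$ and $[S_f\equiv j\pmod q]$ with $\{0,1\}$-valued $f\in\mathcal V$.*

*Proof.* Put $a(x)=\Phi(\langle x\rangle)$. By (1), the coordinates of $a$ belong to $\mathcal V$. We have
$$g(h)=\lambda\Big(\prod_x a(x)^{h(x)}\Big).$$
The algebra $\mathcal A$ is a finite product of local algebras, so it suffices to express this product in one of them. Let $\chi$ be its residue map, and let its maximal ideal $\mathfrak m$ satisfy $\mathfrak m^\nu=0$.

By (1), the values $\chi(a(x))$ lie in a finitely generated extension of $\mathbb Q$. Such a field contains finitely many roots of unity, so there are finitely many values $\zeta$. Each indicator $f_\zeta(x)=[\chi(a(x))=\zeta]$ is a polynomial in $\chi(a(x))$, and so belongs to $\mathcal V$. Split the product according to $\zeta$.

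For $\zeta\ne0$, put $\ell(x)=f_\zeta(x)\log(a(x)/\zeta)$, with the logarithmic series truncated at degree $\nu$. The function $\ell$ has values in $\mathfrak m$ and coordinates in $\mathcal V$. This part of the product equals
$$\zeta^{S_{f_\zeta}(h)}\exp\big(S_\ell(h)\big).$$
The first factor is a linear combination of congruence tests. The second is a polynomial in the coordinates of $S_\ell(h)$, because $S_\ell(h)\in\mathfrak m$.

For $\zeta=0$, the product vanishes if $S_{f_0}(h)\ge\nu$. If $S_{f_0}(h)=j<\nu$, it is the $j$-th elementary symmetric function of its $j$ factors. By Newton's identities, it is then a fixed polynomial in the sums $S_{f_0a^i}(h)$ with $1\le i\le j$. Multiply this polynomial by $[S_{f_0}=j]$ and sum over $j<\nu$. ∎

#### 4.2.2 The rank gap

Fix any $G:H_k\to\mathbb N$. Let $M=H_k\times\mathbb N^k$, and define $\widehat G(h,v)=G(h+\langle v\rangle)$. Consider the matrix $K_G$ with rows $(m_0,m_1)\in M^2$, columns $(m_2,z)\in M\times\mathbb N$, and entries
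$$\widehat G(m_0+m_2+z\,m_1).$$

**Definition 4 (Wild function).** The function $G$ is *wild* if, for every $\delta\in(0,1]$, there are infinitely many $r$ for which $K_G$ has a nonsingular $r\times r$ submatrix whose row and column indices satisfy two conditions:

- every histogram has at most $r^\delta$ distinct vectors;
- every integer (a vector entry, a number of copies, or $z$) is at most $r^2$.

**Lemma 7.** *If $\widehat G$ has infinite rank, then $G$ is wild.*

*Proof.* Define the size of an element of $M$ by
$$|(h,v)|=\|v\|+\sum_u h(u)(\|u\|+1),$$
where $\|\cdot\|$ is the sum of the entries. Size is additive, and there are finitely many elements of each size. The *$N$-row* of $m$ is $(\widehat G(m+m'))_{|m'|\le N}$. Let $A_N$ be the symmetric matrix formed by the $N$-rows of the elements of size at most $N$, and let $\rho(N)$ be its rank. Each $A_N$ is a submatrix of $K_G$, obtained with $m_1=0$ and $z=0$.

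*Step 1: $\rho(2N)>N$ for infinitely many $N$.* Call the following maps *moves*:
$$(h,v)\mapsto(h,v+\mathbf e_i),\qquad (h,v)\mapsto(h+\langle v\rangle,0).$$
A move $\gamma$ increases size by at most one. Every element of positive size is the image, under a move, of an element of size one less. Directly from the definition of $\widehat G$,
$$\widehat G(\gamma m+m')=\widehat G(m+\gamma m').\tag{2}$$

Call $m$ *$N$-new* if its $N$-row is outside the span of the $N$-rows of elements of smaller size. Suppose $\gamma m$ is $N$-new and $|\gamma m|=|m|+1$. Then $m$ is $(N+1)$-new. Indeed, by (2), an expression for the $(N+1)$-row of $m$ in terms of smaller elements $n_j$ would express the $N$-row of $\gamma m$ in terms of the smaller elements $\gamma n_j$.

There are infinitely many $N$ with $\rho(N)>\rho(N-1)$. For each of them, some element of size $N$ is $N$-new. Otherwise, deleting the rows of size $N$ from $A_N$, and by symmetry then the columns, would preserve its rank. Following moves backwards gives $2N$-new elements of sizes $N,N-1,\dots,0$. Their $2N$-rows are independent.

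*Step 2: finding short indices.* Fix $\delta$, put $\beta=\lceil2/\delta\rceil$, and take a large $N$ from Step 1. If $\rho(4N)\ge N^\beta$, choose a nonsingular submatrix of $A_{4N}$ of order $r=N^\beta$. Its indices have size at most $4N\le r^\delta$, so it meets both conditions.

Suppose instead that $\rho(4N)<N^\beta$. Order $M$ by size, breaking ties lexicographically. This order is invariant under addition. Let $B$ consist of the elements of size at most $2N$ whose $2N$-row is outside the span of the earlier $2N$-rows. Then $r=|B|=\rho(2N)>N$. Since $A_{2N}$ is symmetric and $B$ indexes a row basis, its $B\times B$ submatrix is nonsingular.

Let $m=m'+m''\in B$. The $4N$-row of $m'$ is outside the span of the earlier $4N$-rows. Otherwise, adding $m''$ to the elements in the dependency would contradict $m\in B$. So the summands $m'$ of $m$ give independent rows of $A_{4N}$, and there are fewer than $N^\beta$ of them.

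An element with $s$ distinct vectors in its histogram has at least $2^s$ summands. Hence $s\le\beta\log_2N\le r^\delta$ for large $N$. All integers are at most $2N\le r^2$. ∎

#### 4.2.3 Recovering the threshold

A *section* of $G$ is a function $x\mapsto G(h+\langle v+x\mathbf e_i\rangle)$, with $h,v,i$ fixed. The *threshold* $\theta(G)$ is the least $t\ge1$ such that every section agrees with a quasi-polynomial on $x\ge t$.

**Lemma 8.** *If $G$ is not wild, then $\theta(G)$ exists and $G$ is $\theta(G)$-regular.*

*Proof.* By Lemma 7, $\widehat G$ has finite rank, and hence so does $G$. Both are tame. Otherwise, Lemma 5 gives nonsingular submatrices of $K_G$ of order $\Omega(N)$, with rows $(m_0,y\,m_1)$ and columns $(0,z)$, where $y,z<N$. These indices have boundedly many distinct vectors and integers $O(N)$, so $G$ would be wild.

In the algebra $\mathcal A$ of $\widehat G$, put $b_i=\Phi(0,\mathbf e_i)$. In each local factor, $b_i$ is a nilpotent element plus either zero or a root of unity. By the binomial formula, the coordinates of $b_i^x$ agree with quasi-polynomials for $x\ge\dim\mathcal A$. Every section has the form $\lambda(\Phi(h,v)b_i^x)$, so $t=\theta(G)$ exists.

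Conversely, by (1), the coordinates of $b_i^x$ are linear combinations of sections. They therefore agree with quasi-polynomials already for $x\ge t$. It follows that
$$G(h+\langle v\rangle)=\lambda\Big(\Phi(h,0)\prod_i b_i^{v_i}\Big)$$
is $t$-polynomial in $v$ for each $h$. Apply Lemma 6 to $G$. Every member of $\mathcal V$ is $t$-polynomial, and so is a complex linear combination of rational $t$-polynomial functions. Projecting the coefficients shows that $G$ is $t$-regular. ∎

Regularity of the individual operators is not enough, because operators can be composed. Let $\mathcal D(\mathcal F)$ be the least set of functions on histograms that contains $\mathcal F$ and is closed under

1. $G\mapsto[G=0]$;
2. $G\mapsto g\circ G$, where $g$ is a section of a member of $\mathcal D(\mathcal F)$.

**Lemma 9.** *If no member of $\mathcal D(\mathcal F)$ is wild, then $\mathcal F\subseteq\mathcal T_t$ for some $t$.*

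*Proof.* We may assume $\mathcal F\neq\emptyset$. Let $t$ be the supremum of the thresholds of the members of $\mathcal D(\mathcal F)$. By Lemma 8, every member is $t$-regular. For $F\in\mathcal F$, this covers $F$ and $[F=0]$.

Let $1\le j<t$. Some member has threshold greater than $j$. So it has a section $g$ that eventually agrees with a rational quasi-polynomial $\kappa$, and for which the last argument $a$ with $g(a)\ne\kappa(a)$ satisfies $a\ge j$. For $0\le i\le j$, put
$$d_i(x)=g(x+a-i)-\kappa(x+a-i).$$
This function is nonzero at $i$ and zero above $i$. By triangular elimination, $[x=j]$ is a rational linear combination of $d_0,\dots,d_j$.

A shifted section is again a section, so $g(F+a-i)\in\mathcal D(\mathcal F)$. The function $\kappa(F+a-i)$ is $t$-regular by Lemma 3(a). Thus every $d_i\circ F$ is $t$-regular, and so is $[F=j]$. ∎

### 4.3 From wild functions to hard queries

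The databases in this subsection contain finitely many auxiliary unary relations, each holding one fresh value. Joining with them lets an expression attach tags to tuples and pad missing attributes.

**Lemma 10.** *Let $G\in\mathcal D(\mathcal F)$. Let $E_1,\dots,E_k$ have attributes $Y$, and let $U$ be a duplicate-free expression with attributes $X\subseteq Y$. Some expression of $\mathrm{MRA}[\mathcal F]$ gives each $u\in U$ multiplicity $G(h_u)$, and all other tuples multiplicity zero.*

*Proof.* We use induction on the construction of $G$. For $G\in\mathcal F$, take $U\bowtie G_X(E_1,\dots,E_k)$. If $T$ works for $G$, then $U\setminus T$ works for $[G=0]$.

Finally, let $g(x)=G'(h+\langle v+x\mathbf e_i\rangle)$, and let $T$ work for $G$. Use one tag for each copy of a vector in $h$, and one further tag. Finite unions of tagged copies of $U$ and $T$ give expressions whose histogram at $u\in U$ is $h+\langle v+T(u)\mathbf e_i\rangle$. Apply the induction hypothesis for $G'$ to these expressions. ∎

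**Lemma 11.** *Let $G\in\mathcal D(\mathcal F)$ and $d\ge1$. There is an expression $T(x,y)$ with the following property for every $b\ge2$. Each row or column index of $K_G$ with integers below $b^d$, and at most $b$ distinct vectors per histogram, has an encoding as a rooted tree with $O(b^2)$ unary and binary facts. On any disjoint union of such trees, $T(x,y)$ is the corresponding entry of $K_G$ when $x$ is a row root and $y$ a column root, and is zero otherwise.*

*Proof.* *Numbers.* A node stores numbers in named fields, and has $b$ children through a relation $B$. To store $\sum_{i<d}w_ib^i$ in field $N$, give the node $w_i$ fresh children through a relation $N_i$, for each $i$. Put
$$N^\sharp(u,\bar c)=\bigcup_{i<d}N_i(u,c_0)\bowtie B(u,c_1)\bowtie\dots\bowtie B(u,c_i),$$
padding the unused attributes. This expression is duplicate-free and has $\sum_iw_ib^i$ tuples at $u$. Its projection $N(u)$ has that number as its multiplicity. Each field costs $O(b)$ facts.

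*Trees.* Write $m_l=(h_l,v_l)$ for $l=0,1,2$. A root stores $v_l$ in fields $L_{l,1},\dots,L_{l,k}$. It stores $h_l$ by having one child, through a relation $R_l$, for each distinct vector. That child holds the vector in fields $\mathit{Ent}_1,\dots,\mathit{Ent}_k$ and its number of copies in field $\mathit{Cnt}$. A row root is marked $\mathit{Row}$ and stores $m_0,m_1$. A column root is marked $\mathit{Col}$ and stores $m_2$, together with $z$ in field $Z$.

*The expression.* Let $E_i$ be the union of the following four expressions, padded to common attributes and given four different tags:
$$\begin{aligned}
&\mathit{Col}(y)\bowtie R_0(x,u)\bowtie \mathit{Cnt}^\sharp(u,\bar c)\bowtie \mathit{Ent}_i(u),\\
&\mathit{Row}(x)\bowtie R_2(y,u)\bowtie \mathit{Cnt}^\sharp(u,\bar c)\bowtie \mathit{Ent}_i(u),\\
&Z^\sharp(y,\bar c')\bowtie R_1(x,u)\bowtie \mathit{Cnt}^\sharp(u,\bar c)\bowtie \mathit{Ent}_i(u),\\
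&(L_{0,i}(x)\bowtie \mathit{Col}(y))\cup(\mathit{Row}(x)\bowtie L_{2,i}(y))\cup(L_{1,i}(x)\bowtie Z(y)).
\end{aligned}$$
Their contributions to the histogram at $(x,y)$ are, respectively, $h_0$, $h_2$, $z\,h_1$ and $\langle v_0+v_2+z\,v_1\rangle$. Apply Lemma 10 with $U=\mathit{Row}(x)\bowtie\mathit{Col}(y)$. ∎

**Lemma 12.** *Suppose $\mathcal D(\mathcal F)$ contains a wild function, and let $0<\varepsilon<1$. Some counting query of $\mathrm{MRA}[\mathcal F]$ is not decomposable, and its randomized communication cost is not $O(n^{1-\varepsilon})$.*

*Proof.* Put $\delta=\varepsilon/2$ and $d=\lceil2/\delta\rceil$. Take $T$ from Lemma 11, and let $Q=\pi_\emptyset T$. For infinitely many $r$, Definition 4 gives a nonsingular matrix $A$ of order $r$. Its indices can be encoded with $b=\lceil r^\delta\rceil+1$.

Given $\xi,\eta\in\{0,1\}^r$, Alice builds the row trees selected by $\xi$ and the auxiliary relations. Bob builds the column trees selected by $\eta$. Their databases have no common values and have size $n=O(r^{1+\varepsilon})$. The value of $Q$ is $\xi^{\mathsf T}A\eta$.

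Taking unit vectors shows that a decomposition of $Q$ would need at least $r$ terms, for unboundedly many $r$. By Claim B in the Appendix, computing $\xi^{\mathsf T}A\eta$ takes $\Omega(r/\log r)$ bits. But $n^{1-\varepsilon}=O(r^{1-\varepsilon^2})$. ∎

### 4.4 Regularity and compositionality coincide

Combining the three subsections gives the main result.

**Theorem 1.** *For every set $\mathcal F$ of multiset operators, the following are equivalent.*

1. *$\mathcal F\subseteq\mathcal T_t$ for some $t\in\{1,2,\dots,\infty\}$.*
2. *The multiplicities of every expression of $\mathrm{MRA}[\mathcal F]$ are given by a counting term.*
3. *Every counting query of $\mathrm{MRA}[\mathcal F]$ is decomposable.*
4. *Every counting query of $\mathrm{MRA}[\mathcal F]$ has a deterministic protocol with one message of $O(\log n)$ bits.*
5. *There is $\varepsilon>0$ such that every counting query of $\mathrm{MRA}[\mathcal F]$ has a randomized protocol with $O(n^{1-\varepsilon})$ bits.*

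*Proof.* Lemma 4 shows that 1 implies 2. Lemma 2 shows that 2 implies 3 and 4, and 4 implies 5. If 1 fails, Lemma 9 gives a wild member of $\mathcal D(\mathcal F)$. Lemma 12 then refutes both 3 and 5. ∎

A set satisfying these conditions is *compositional*.

**Theorem 2.** *The maximal compositional sets are exactly $\mathcal T_1,\mathcal T_2,\dots,\mathcal T_\infty$, and they are pairwise incomparable. The set $\mathcal T_\infty$ is the greatest compositional set containing all the operators $[x\ge c]$. No compositional set contains max-union, min-intersection or arithmetic difference.*

*Proof.* Let $s<t\le\infty$. By Lemma 3(b), the operator $[x\ge s+1]$ lies in $\mathcal T_t\setminus\mathcal T_s$.

Now let $f(x,y)=(x-y)^2+s$ on nonzero vectors. It lies in $\mathcal T_s$, since it is $1$-polynomial and $\min(f,s)$ is constant on nonzero vectors. It does not lie in $\mathcal T_t$, since $\min(f,s+1)$ distinguishes $x=y$ from $x\ne y$ on arbitrarily large arguments.

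So the sets are incomparable, and by Theorem 1 they are exactly the maximal compositional sets. The remaining assertions follow from Table 1. ∎

**Example.** Each of $[x\ge2]$ and $(x-y)^2+1$ can be added to the SPARQL core on its own. Together they test equality of multiplicities, and some queries then need almost linear communication.

## 5 Evaluation on forests

A database is a *forest* if its Gaifman graph is one. The next theorem shows that the classification also governs running time on such databases.

**Theorem 3.** *Let $\mathcal F$ be a set of multiset operators.*

*(a) If $\mathcal F$ is compositional, every counting query can be evaluated in linear time on each class of bounded treewidth.*

*(b) Suppose $\mathcal F$ is not compositional, and there is $c\ge1$ such that every counting query can be evaluated on forests in time $O(n^c)$, with output in binary. Then, for every $k$ and infinitely many $r$, the $k$-cliques of $r$-vertex graphs can be counted in time $O(r^{4c+1})$, given $O(r^2\log r)$ bits of advice depending only on $r$ and $k$.*

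*(c) If $\mathcal F$ contains max-union, min-intersection or arithmetic difference, evaluation on forests is $\#\mathrm W[1]$-hard with the query as parameter.*

The exponent in (b) does not depend on $k$.

*Proof.* (a) On bounded treewidth, the satisfying assignments of a fixed monadic second-order formula with modular counting can be counted in linear time on a word RAM [3, 5, 7]. Apply this to the counting term from Theorem 1.

(b) Take a wild $G\in\mathcal D(\mathcal F)$, and use Definition 4 with $\delta=1$. Lemma 11, with $b=r+1$ and $d=2$, encodes the indices of a nonsingular $r\times r$ matrix $A$ by trees of size $O(r^2)$.

Each entry of $A$ is the value of $\pi_\emptyset T$ on a forest of size $O(r^2)$, so it has $O(r^{2c})$ bits. Hence $\det A$ has polynomially many prime divisors. There is therefore a prime $q\nmid\det A$ with $r^k<q<r^{d'}$, for a constant $d'$. The advice consists of the indices, $q$, and $A^{-1}$ modulo $q$.

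Given an adjacency matrix $\Gamma$, compute $\Lambda=\Gamma A^{-1}$ modulo $q$. Build the column trees, with roots $y_1,\dots,y_r$. For all $i,j$, attach a fresh copy of the $j$-th row tree to $y_i$ by a relation $\mathit{Child}$. Store $\Lambda_{ij}$ at its root in a new field $W$ with $d'$ digits. The result is a forest of size $O(r^4)$. Put
$$E(y,y')=\pi_{y,y'}\big(\mathit{Child}(y,x)\bowtie W(x)\bowtie T(x,y')\big).$$
Then $E(y_i,y_l)=\sum_j\Lambda_{ij}A_{jl}\equiv\Gamma_{il}\pmod q$.

Join the expressions $E(u_i,u_j)$ for $1\le i<j\le k$, and project away all attributes. The value is congruent modulo $q$ to $k!$ times the number of $k$-cliques. That quantity is less than $q$, so it can be recovered.

(c) Let each root store a single number in field $N$. Obtain $T$ by applying the operator to $N(x)\bowtie\mathit{Col}(y)$ and $\mathit{Row}(x)\bowtie N(y)$. For $1\le i,j\le r$, take $A_{ij}$ to be $\min(i,j)$, $\max(i,j)$ or $\max(0,i-(j-1))$. The determinants are $1$, $\pm r$ and $1$. Thus $A$ is invertible modulo $q=r^k+1$, and the reduction in (b) works for every $r$ without advice. Counting $k$-cliques is $\#\mathrm W[1]$-hard [10]. ∎

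## 6 Operators that inspect tuples

The operators of Definition 1 see only multiplicities. We now drop that restriction.

In this section, structures are finite and possibly empty, and have no constants or nullary relations. A *numerical query* is any isomorphism-invariant function from the structures of a signature to $\mathbb N$. A *quantifier-free interpretation* defines a new structure by quantifier-free formulas. Its universe is a finite disjoint union of definable sets of tuples, where tuples of length zero are allowed. Such interpretations are closed under composition.

**Definition 5.** A numerical query $Q$ is *hereditarily decomposable* if the matrix $(Q(I(A\sqcup B)))_{A,B}$ has finite rank for every quantifier-free interpretation $I$.

This expresses that $Q$ stays decomposable when it is applied to derived relations. It is a numerical variant of the finite P-rank of Labai and Makowsky [16].

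We use the following fact: for every $j$, the graphs of tree-depth at most $j$ are characterized by finitely many forbidden subgraphs [18]. The induction on roots below follows the pattern used for order-invariant logics in [9].

**Theorem 4.** *If $Q$ is hereditarily decomposable, then for every $d$ some counting term agrees with $Q$ on all structures of tree-depth at most $d$.*

*Proof.* We use induction on $d$, for all $Q$ simultaneously. For $d=0$, there is only the empty structure.

Let $X$ be the set of isomorphism types of nonempty connected structures of tree-depth at most $d$. Regard $Q$ as a function $g$ on finite multisets over $X$. It has finite rank. For fixed $A$ and $B$, the union of $A$ with $yz$ copies of $B$ is interpretable in the union of $y$ red points and $z$ blue points. So every matrix $(g(m_0+yz\,m_1))_{y,z}$ has finite rank, and $g$ is tame by Lemma 5. It remains to express the sums and tests of Lemma 6.

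A *root* of a connected structure is an element whose deletion lowers the tree-depth of its Gaifman graph. Every $B\in X$ has a root. By the fact above, roots are first-order definable. Their number is bounded in terms of $d$, because all of them belong to any minimal subgraph of the same tree-depth.

Consider a generator $f(B)=Q(A\sqcup B)$ of $\mathcal V$, and let $u$ be a root of $B$. Form $B_u$ by deleting $u$ and recording the facts that involved it in additional relations on the remaining elements. Then $B_u$ has tree-depth at most $d-1$. Moreover, $A\sqcup B=I(B_u)$, where $I$ depends only on $A$ and on which facts $R(u,\dots,u)$ hold.

Apply the induction hypothesis to each of these finitely many queries $Q\circ I$, and rewrite the resulting terms over $B$. This gives a counting term $\tau(u)$ equal to $f(B)$ at every root $u$. The same follows for every $f\in\mathcal V$, allowing complex coefficients.

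In a structure of tree-depth at most $d$, components have bounded diameter and are therefore definable. Relativize $\tau(u)$ to the component of $u$. Then
$$S_f=\sum_u\sum_j\frac1j\,[\,u\text{ is one of exactly }j\text{ roots of its component}\,]\,\tau(u),$$
where $j$ has a bounded range. So $S_f$ is a counting term with complex coefficients.

If $f$ is $\{0,1\}$-valued, project the coefficients. Lemma 1, whose proof applies on any class of structures, then defines the congruence tests on $S_f$. It also defines the components with $f=1$, and hence the tests $S_f=j$. Apply Lemma 6 and project the coefficients once more. ∎

**Example.** The restriction on tree-depth cannot simply be removed, as an example due to Niemistö [19] shows. Let $Q$ be $1$ if a binary relation is the graph of an odd permutation, and $0$ otherwise. Given any linear order, FO+MOD defines $Q$ by counting inversions. Order $A$ and $B$ arbitrarily, mark the two sides, and order $I(A\sqcup B)$ lexicographically. Lemma 2 then shows that $Q$ is hereditarily decomposable.

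However, $Q$ distinguishes one directed cycle of length $2n$ from two of length $n$. For large $n$, these structures have equally many elements of each neighborhood type of any fixed radius, so no fixed FO+MOD sentence separates them [20]. By Lemma 1, $Q$ is not a counting term on disjoint unions of cycles.

## 7 Conclusions

With compositionality as the criterion, the question raised in [2] has a complete answer for operators that depend only on multiplicities. The SPARQL core has one optimal extension for each counting threshold. The extension is unique once all fixed threshold tests are required. In every case, multiplicities are linear combinations of first-order counts with modular quantifiers.

The three SQL operators that the core omits are each incompatible with compositionality. Thus no compositional extension of the core can integrate all the standard multiset operators.

Two limitations remain. For general operators, the lower bounds hold at infinitely many input sizes, and the clique reduction uses advice. For operators that inspect tuples, we have a description only on bounded tree-depth, and any description on all databases must accommodate the sign of a permutation.

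## Appendix: Proof of claims

**Claim A.** *A counting term without free variables has a decomposition $\sum_i a_i(D_1)b_i(D_2)$ in which each $a_i(D_1)$ is a natural number bounded by a polynomial in the size of $D_1$.*

*Proof.* Let $U_1$ consist of $C$ and the values of $D_1$, and let $U_2$ consist of the remaining values. Take a formula $\varphi$, and divide its free variables into $\bar x$, ranging over $U_1$, and $\bar y$, ranging over $U_2$. We show that its truth is determined by two summaries $\alpha(D_1,\bar x)$ and $\beta(D_2,\bar y)$, each with finitely many possible values.

For an atom, $\alpha$ records which entries of $\bar x$ equal which constants. If no variable of $\bar y$ occurs, it also records the truth of the atom in $D_1$. The summary $\beta$ records the truth of the atom in $D_2$ under each substitution of constants for $\bar x$. Boolean connectives combine summaries into pairs.

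For a quantifier over $z$, let $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ be the summaries for $z\in U_1$ and $z\in U_2$. The new $\alpha$ records $\alpha_2$. For each value of $\alpha_1$, it also records whether some $z$ attains it, and the number of such $z$ modulo the modulus of the quantifier. Define the new $\beta$ symmetrically.

Now any count of tuples satisfying $\varphi$ is a finite sum of products
$$\#\{\bar x:\alpha(D_1,\bar x)=i\}\cdot\#\{\bar y:\beta(D_2,\bar y)=j\},$$
taken over the divisions of the variables and the accepting pairs $(i,j)$. Absorb the rational coefficients into the second factors. ∎

**Claim B.** *Let $A$ be a nonsingular real $r\times r$ matrix. If Alice holds $\xi\in\{0,1\}^r$ and Bob holds $\eta\in\{0,1\}^r$, then computing $\xi^{\mathsf T}A\eta$ requires $\Omega(r/\log r)$ bits of randomized communication.*

*Proof.* An affine subspace of dimension $j$ contains at most $2^j$ Boolean vectors, because its projection on some $j$ coordinates is injective.

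Repeat a protocol $O(\log r)$ times to reduce its error to $1/(16r)$. Fix the coins so that this bound holds on uniformly random inputs, and let $c$ be the resulting cost. The at most $2^c$ transcripts partition the inputs into rectangles.

Rectangles with conditional error greater than $1/(8r)$ have total probability at most $1/2$. Those of probability below $2^{-c-2}$ have total probability at most $1/4$. Hence some rectangle $X\times Y$ has conditional error at most $1/(8r)$ and satisfies
$$|X||Y|\ge2^{2r-c-2}.$$
On this rectangle, Bob's output is a function $o(\eta)$.

We show that $|X||Y|\le2^{r+4}$. Put $s=\lfloor\log_2|Y|\rfloor-2$. If $s\le0$, the bound is immediate. Otherwise, draw $\eta_1,\dots,\eta_s$ independently and uniformly from $Y$. They are linearly dependent with probability at most $\sum_{j<s}2^j/|Y|<1/4$.

The expected fraction of $\xi\in X$ for which the protocol errs on some $(\xi,\eta_j)$ is at most $1/8$. This fraction exceeds $1/2$ with probability at most $1/4$. So, for some choice, at least half of $X$ satisfies the $s$ independent equations $\xi^{\mathsf T}A\eta_j=o(\eta_j)$. Thus $|X|\le2^{r-s+1}$, which gives the bound.

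Comparing the two bounds on $|X||Y|$ yields $c\ge r-6$. ∎
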